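# ON WEAKLY COMPACT LEVEL SETS FOR LORENTZ CONE COMPLEMENTARITY PROBLEMS AND THE ERROR BOUND EXPONENT 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For Lorentz cone complementarity problems in infinite-dimensional Hilbert space, Miao and Chen obtained bounded level sets and error bounds with exponents 1/2 and 1/4. We show that their level sets need not be weakly compact, and we determine what weak compactness costs. Suppose that a merit function is dominated on bounded sets by a multiple of the squared natural residual, and has weakly closed level sets for all strongly monotone affine problems. Then its error bound exponent for these problems is at most 1/3. We construct a continuously differentiable function of this kind that attains 1/3 globally for all strongly monotone Lipschitz mappings. Its level sets are weakly compact for strictly feasible problems with monotone, weakly sequentially continuous mappings, and its stationary points are solutions for differentiable monotone mappings.*

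**Keywords** Error bound; FB-function; Lorentz cone; Merit function; Weak lower semicontinuity.

**AMS Subject Classification** 90C33; 49J45.

## 1. MOTIVATION AND INTRODUCTION

Let $\mathcal H$ be an infinite-dimensional real Hilbert space with Lorentz cone $\Omega$. Call a pair $(z,w)$ *complementary* if $z,w\in\Omega$ and $\langle z,w\rangle=0$. Given $F:\mathcal H\to\mathcal H$, the complementarity problem is to
$$\text{find } z\in\mathcal H \text{ such that } (z,F(z)) \text{ is complementary.}\tag{1}$$
A *merit function* is a function $\Phi:\mathcal H\times\mathcal H\to\mathbb R_+$, chosen independently of $F$, that vanishes exactly at the complementary pairs. It turns (1) into the minimization of $\Psi(z):=\Phi(z,F(z))$. Subscripts on $\Phi$ carry over to $\Psi$.

The usual choices come from the natural residual (NR) and the Fischer–Burmeister (FB) function,
$$\phi_{\rm NR}(z,w)=z-(z-w)_+,\qquad \phi_{\rm FB}(z,w)=(z^2+w^2)^{1/2}-z-w.$$
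Chiang, Pan, and Chen [5] developed the FB approach in Hilbert space. Miao and Chen [7] studied
$$\Phi_{\rm FB}=\tfrac12\|\phi_{\rm FB}\|^2,\qquad \Phi_\alpha=\Phi_{\rm FB}+\tfrac\alpha2\|(z\circ w)_+\|^2\quad(\alpha\ge0).$$
Extending results of Tseng [11] and Bi et al. [1], they proved
$$(3-2\sqrt2)\|\phi_{\rm NR}\|^2\le\Phi_{\rm FB}\le(3+2\sqrt2)\|\phi_{\rm NR}\|^2.\tag{2}$$
They also obtained error bounds
$$\|z-z^*\|\le\kappa\,\Psi(z)^\beta,\tag{3}$$
where $z^*$ solves (1). The exponent is $\beta=1/2$ for $\Psi_{\rm FB}$ when $F$ is strongly monotone and Lipschitz continuous. It is $\beta=1/4$ for $\Psi_\alpha$, $\alpha>0$, under the uniform $P^*$-property. Finally, with accumulation points of descent methods in mind, they gave conditions for the level sets $\{z\mid\Psi(z)\le\gamma\}$ to be bounded.

In infinite dimensions, boundedness yields only weak accumulation points, and these may lie outside the level set. The property that replaces finite-dimensional compactness is weak compactness. We ask whether the results of [7] can be improved to give it, if necessary with another merit function.

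Exponents can be compared only after a normalization, since a positive power of a merit function is again one. We use the upper half of (2).

**Condition Q.** For each bounded subset of $\mathcal H\times\mathcal H$ there is a constant $C$ such that $\Phi\le C\|\phi_{\rm NR}\|^2$ on that set.

This condition holds for $\Phi_\alpha$ and for every merit function whose gradient is Lipschitz continuous on bounded sets. One such function is that of Luo and Tseng [6],
$$N(z,w)=\tfrac12\big(\|z_-\|^2+\|w_-\|^2+(\langle z,w\rangle_+)^2\big),\tag{4}$$
whose conic versions appear in [3, 9, 12]. For monotone affine $F$, the function $N(z,F(z))$ is convex, so its level sets are weakly closed. Its exponent for strongly monotone $F$ is $1/4$. We know of no earlier function that combines Condition Q and this closedness property with a better exponent.

We prove that the best exponent is $1/3$.

- If $\Phi$ satisfies Condition Q and has weakly closed level sets for all strongly monotone affine $F$, then (3) fails for every $\beta>1/3$. It fails even locally, for a translate of the identity (Theorem 3.1). In particular, weak compactness is incompatible with (2), and it fails for every $\Phi_\alpha$.
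- An explicit continuously differentiable function $\Phi_*$ satisfies Condition Q and gives (3) globally with $\beta=1/3$ for strongly monotone Lipschitz $F$ (Theorems 4.1 and 4.2).
- The level sets of $\Psi_*$ are weakly compact if $F$ is monotone and weakly sequentially continuous and (1) is strictly feasible (Theorem 5.1). This covers all strongly monotone affine $F$. No continuous merit function allows weak continuity to be dropped (Proposition 5.1).
- For differentiable monotone $F$, every stationary point of $\Psi_*$ solves (1) (Theorem 6.1). Thus $\Phi_*$ keeps a principal feature of $\Phi_{\rm FB}$ [4, 5].

## 2. PRELIMINARIES

We recall the algebra behind $\Omega$; see [5, 7]. Fix a unit vector $e$, and write $a=\bar a+a_0e$ with $\bar a\perp e$. Then
$$\Omega=\{a\mid a_0\ge\|\bar a\|\},\qquad a\circ b=a_0\bar b+b_0\bar a+\langle a,b\rangle e.$$
The cone $\Omega$ is self-dual and consists of the squares $a^2=a\circ a$. The form $\langle a\circ b,c\rangle$ is symmetric in its three arguments. We write $a\succeq b$ for $a-b\in\Omega$.

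A *Jordan frame* is a pair $e_{1,2}=\frac12(e\pm\xi)$, where $\xi\perp e$ is a unit vector. Its elements are orthogonal and have squared norm $1/2$. Every $a$ equals $\lambda_1(a)e_1+\lambda_2(a)e_2$ in a suitable frame, with spectral values $\lambda_{1,2}(a)=a_0\pm\|\bar a\|$. Powers, $|a|$, and $a_\pm$ are defined through the spectral values, where $s_\pm=\max\{\pm s,0\}$ for real $s$.

The element $a_+$ is the projection of $a$ onto $\Omega$. Hence $a\mapsto a_\pm$ are nonexpansive, $\|a_-\|=\operatorname{dist}(a,\Omega)$, and $\frac12\|a_-\|^2$ has gradient $-a_-$.

Given a frame, each $a\in\mathcal H$ has *coordinates*
$$a=a_1e_1+a_2e_2+a',\qquad a_i=2\langle a,e_i\rangle,\qquad a'\perp e_1,e_2.$$

**Lemma 2.1.** *Let $a,b\in\mathcal H$, and fix a Jordan frame.*

(a) *The numbers $a_1,a_2$ lie in $[\lambda_2(a),\lambda_1(a)]$ and have sum $2a_0$.*

(b) *If $b'=0$, then $b\circ a=b_1a_1e_1+b_2a_2e_2+\frac12(b_1+b_2)a'$.*

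(c) *$|\lambda_i(a)|\le\sqrt2\|a\|$ and $\|a\circ b\|\le\sqrt2\|a\|\|b\|$. If $a\in\Omega$, then $\|a\|\le\sqrt2a_0$ and $\lambda_1(a)\le2a_0$.*

(d) *$\langle|a|,e\rangle=\max\{|a_0|,\|\bar a\|\}$, and*
$$\langle|a|^3,e\rangle=|a_0|^3+3|a_0|\|\bar a\|^2+(\|\bar a\|-|a_0|)_+^3.$$

(e) *If $a_0<0$, then $\|a\|^2\le2\|a_-\|^2$. For fixed $a_0<0$, the quantity $\|a_-\|^2-\frac12\|\bar a\|^2$ is nondecreasing in $\|\bar a\|$.*

**Proof.** Part (a) follows from $a_{1,2}=a_0\pm\langle\bar a,\xi\rangle$, and (b) from the definition of the product. Parts (c) and (d) are read off from the spectral values, with (b) used for the product estimate. In (e) we have $-\lambda_2(a)\ge|\lambda_1(a)|$ and
$$2\|a_-\|^2-\|\bar a\|^2=a_0^2+2|a_0|\|\bar a\|+(|a_0|-\|\bar a\|)_+^2,$$
which give the two assertions. □

For a pair $(z,w)$ we use the following notation throughout:
$$m=\tfrac12(z+w),\quad d=\tfrac12(z-w),\quad r=\phi_{\rm NR}(z,w)=m-|d|,$$
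$$u=z-r=(z-w)_+,\qquad v=w-r=(z-w)_-.$$
The pair $(u,v)$ is complementary, $u+v=2|d|$, and $u\circ v=0$. Therefore
$$z\circ w=m^2-d^2=r\circ(z+w-r).\tag{5}$$
Recall that $r=0$ exactly when $(z,w)$ is complementary, and that $\phi_{\rm NR}(z,\cdot)$ is nonexpansive.

**Lemma 2.2.** *Condition Q holds for each $\Phi_\alpha$, and for each differentiable merit function whose gradient is Lipschitz continuous on bounded sets.*

**Proof.** The first claim follows from (2) and (5). For the second, $\Phi$ and $\nabla\Phi$ vanish at $(u,v)$, which is at distance $\sqrt2\|r\|$ from $(z,w)$. □

A mapping $F$ is *strongly monotone* with modulus $\mu>0$ if $\langle z-y,F(z)-F(y)\rangle\ge\mu\|z-y\|^2$ for all $z,y$. It is *monotone* if this holds with $\mu=0$. Affine mappings are assumed continuous, so they are weakly continuous. Derivatives are Fréchet derivatives.

We use one known estimate, which goes back to Pang [8]; see [7, (10)] for this setting. If $F$ is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $l$, then the unique solution $z^*$ of (1) satisfies
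$$\|z-z^*\|\le\frac{l+1}{\mu}\|\phi_{\rm NR}(z,F(z))\|\qquad\forall z\in\mathcal H.\tag{6}$$

## 3. A LIMIT ON THE ERROR BOUND EXPONENT

In this section we fix a Jordan frame and an orthonormal sequence $\{f^k\}$ orthogonal to $e_1,e_2$. For $0\le\varepsilon\le1$, define
$$F_\varepsilon(z)=(z_1-1)e_1+z_2e_2+\varepsilon z'.$$
These mappings are affine, monotone, and nonexpansive, and $z^*=e_1$ solves each of the problems. For $\varepsilon>0$, the mapping $F_\varepsilon$ is strongly monotone with modulus $\varepsilon$. Note that $F_1(z)=z-e_1$.

For $0<s\le1$, put $z(s)=e_1+se_2$ and $w(s)=se_2$. Then, for every $\varepsilon$,
$$F_\varepsilon(z(s))=w(s),\qquad \|\phi_{\rm NR}(z(s),w(s))\|=\|z(s)-z^*\|=s/\sqrt2.\tag{7}$$
The next lemma shows that $z(s)$ is a weak limit of points with much smaller residual.

**Lemma 3.1.** *Let $0<s\le1$, $0\le\varepsilon\le s$, and $z^k=z(s)+\sqrt s f^k$. Then $z^k\rightharpoonup z(s)$, the norms of $z^k$ and $F_\varepsilon(z^k)$ are at most $2$, and*
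$$\|\phi_{\rm NR}(z^k,F_\varepsilon(z^k))\|^2\le5s^3.$$

**Proof.** Only the last assertion needs an argument. Let $y^k=se_1+e_2-\sqrt s f^k$. Both $z^k$ and $y^k$ have $e$-component $(1+s)/2$. Their components orthogonal to $e$ have squared norm $(1-s)^2/4+s=(1+s)^2/4$. So both belong to $\Omega$. Since $\langle z^k,y^k\rangle=s/2+s/2-s=0$, the pair $(z^k,sy^k)$ is complementary. Hence
$$\|\phi_{\rm NR}(z^k,F_\varepsilon(z^k))\|^2\le\|F_\varepsilon(z^k)-sy^k\|^2=\|-s^2e_1+(\varepsilon+s)\sqrt sf^k\|^2\le\tfrac12s^4+4s^3.\qquad\square$$

**Theorem 3.1.** *Let $\Phi$ be a merit function satisfying Condition Q. Suppose that all level sets of $\Phi(\cdot,F_\varepsilon(\cdot))$ are weakly sequentially closed, either for $\varepsilon=0$ or for a sequence of positive $\varepsilon$ tending to zero. Then*
$$\Phi(z(s),w(s))=O(s^3)\quad\text{as }s\downarrow0.$$
*Consequently:*

(a) *No inequality $\Phi\ge c\|\phi_{\rm NR}\|^\tau$ with $c>0$ and $0<\tau<3$ holds near $(e_1,0)$.*

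(b) *For each $\varepsilon\in(0,1]$ and $\beta>1/3$, no bound (3) for $F_\varepsilon$ holds in a neighborhood of $z^*$.*

**Proof.** Let $C$ be the constant of Condition Q for $\|z\|,\|w\|\le2$. Given $s$, choose $\varepsilon\le s$ for which the level sets are weakly sequentially closed. The points $z^k$ of Lemma 3.1 lie in the level set of height $5Cs^3$, so $z(s)$ does too. Thus $\Phi(z(s),w(s))\le5Cs^3$. This inequality does not involve $\varepsilon$, and (7) gives (a) and (b). □

**Corollary 3.1.** *For each $\alpha\ge0$ and all sufficiently small $\varepsilon\ge0$, the function $\Psi_\alpha$ associated with $F_\varepsilon$ has a level set that is not weakly sequentially closed.*

**Proof.** By Lemmas 2.2 and 3.1, $\Psi_\alpha(z^k)\le5Cs^3$ whenever $\varepsilon\le s$. By (2) and (7), $\Psi_\alpha(z(s))\ge(3-2\sqrt2)s^2/2$. Fix $s$ so small that the second bound exceeds the first. □

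For $\varepsilon>0$ these level sets are bounded, by (2) and (6). Their failure to be weakly closed can destroy the existence of minimizers in penalized problems.

**Remark.** Take $s$ and $\varepsilon>0$ as in Corollary 3.1. On the closed affine set $\mathcal A=\{z\mid z_1=1,\ z_2=s\}$, consider $\Psi_\alpha+J$, where
$$J(z)=\|z'\|^2-\sum_{k\ge1}(1-1/k)\langle z,f^k\rangle^2.$$
The function $J$ is continuous, convex, and nonnegative, and it vanishes only when $z'=0$. By symmetry, $\Psi_\alpha$ depends only on $\|z'\|$ on $\mathcal A$. Taking $z'$ along $f^k$ shows that $\inf_{\mathcal A}(\Psi_\alpha+J)=\inf_{\mathcal A}\Psi_\alpha$. A minimizer would therefore have $J=0$ and equal $z(s)$. But $\Psi_\alpha(z(s))>\Psi_\alpha(z^k)$, so no minimizer exists.

The simplest way to obtain weakly closed level sets is convexity. It cannot reach the exponent $1/3$.

**Proposition 3.1.** *Let $\Phi$ satisfy Condition Q, and suppose that $\Psi$ has convex level sets for every strongly monotone affine $F$. Then $\Phi(z(s),w(s))=O(s^4)$. Hence no local bound (3) with $\beta>1/4$ holds for $F_1$.*

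**Proof.** Let $f=\frac12e_1+se_2$ and $g=4s^2e_1-se_2$, so that $\langle f,g\rangle=s^2/2>0$. The operator
$$La=a-\frac{\langle a,f\rangle}{\|f\|^2}f+\frac{\langle a,g\rangle}{\langle f,g\rangle}g$$
is positive definite on $\operatorname{span}\{e_1,e_2\}$ and is the identity on its orthogonal complement. Also $Lf=g$. Put $F(z)=w(s)+L(z-z(s))$, so that $F(z(s)\pm f)=w(s)\pm g$.

The two pairs $(z(s)\pm f,\ w(s)\pm g\mp4s^2e_1)$ are complementary. Hence $\|\phi_{\rm NR}(z(s)\pm f,w(s)\pm g)\|^2\le8s^4$. Condition Q and convexity of the level sets give the claim at the midpoint $z(s)$. □

## 4. A MERIT FUNCTION WITH ERROR BOUND EXPONENT 1/3

The squared natural residual is the squared distance from $m$ to $|d|$. We replace this distance by the Bregman distance [2] generated by $\frac13\langle|\cdot|^3,e\rangle$:
$$G(z,w)=\tfrac13\langle|m|^3,e\rangle+\tfrac23\langle|d|^3,e\rangle-\langle m,d^2\rangle.$$
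We also need a correction term and two weights:
$$E(z,w)=(w_0)_-^2\|z\|^2+(z_0)_-^2\|w\|^2,$$
$$t=z_0+w_0,\qquad h=\log(1+\exp t),\qquad\theta=\frac1{36(1+h)}.$$
With $N$ as in (4), define
$$\boxed{\ \Phi_*(z,w)=\frac{N+\theta G+\theta^2E}{h}.\ }\tag{8}$$
The term $G$ supplies the exponent $1/3$. The term $E$ restores weak lower semicontinuity when $z_0$ or $w_0$ is negative. The weights are weakly continuous, and they serve to exclude stationary points that are not solutions. Note that $0<h\le1+|t|$.

**Lemma 4.1.** *Take coordinates in a Jordan frame of $r$, and let $\delta_i=2\langle|d|,e_i\rangle\ge0$.*

(a) *$G=0$ when $r=0$, and*
$$18\,G\ge\sum_{i=1}^2r_i^2(|r_i|+\delta_i)\ge2\|r\|^3.\tag{9}$$

(b) *$G$ is differentiable, with*
$$A:=\nabla_zG=r\circ w-\tfrac12r^2-m_-^2,\qquad B:=\nabla_wG=r\circ z-\tfrac12r^2-m_-^2.$$

**Proof.** (a) Substituting $|m|^3=m^3+2m_-^3$ and $m=r+|d|$ gives
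$$G=\langle r^2,|d|\rangle+\tfrac13\langle r^3,e\rangle+\tfrac23\langle m_-^3,e\rangle.$$
If $r=0$, then $m\in\Omega$ and $G=0$. In general $m_i=r_i+\delta_i$. Lemma 2.1(a) and the convexity of $s\mapsto s_-^3$ yield
$$2G\ge\sum_{i=1}^2\Big(r_i^2\delta_i+\tfrac13r_i^3+\tfrac23(r_i+\delta_i)_-^3\Big).$$
We claim that each summand is at least $r_i^2(|r_i|+\delta_i)/9$. This is clear for $r_i\ge0$. Otherwise scale to $r_i=-1$. The convex function $\delta-\frac13+\frac23(1-\delta)_+^3$ lies above its tangent at $\delta=1/3$, which is $\frac{13}{81}+\frac\delta9\ge\frac{1+\delta}9$. This proves the first inequality in (9). The second follows from $\|r\|^2=(r_1^2+r_2^2)/2$.

(b) The function $\frac13\langle|a|^3,e\rangle=\frac16\sum_i|\lambda_i(a)|^3$ has gradient $a\circ|a|$. Where $\bar a\ne0$, this follows by differentiating the spectral values. Near a nonzero multiple of $e$ the function equals $\pm\frac13\langle a^3,e\rangle$, and at the origin it is $O(\|a\|^3)$. Therefore
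$$\nabla_mG=m^2-2m_-^2-d^2,\qquad\nabla_dG=2d\circ|d|-2d\circ m=-(z-w)\circ r.$$
Now use (5), together with $A=\frac12(\nabla_mG+\nabla_dG)$ and $B=\frac12(\nabla_mG-\nabla_dG)$. □

**Theorem 4.1.** *The function $\Phi_*$ is a differentiable merit function whose gradient is Lipschitz continuous on bounded sets. On each bounded set there are constants $c,C>0$ with*
$$c\|\phi_{\rm NR}\|^3\le\Phi_*\le C\|\phi_{\rm NR}\|^2.\tag{10}$$

**Proof.** The functions $N,G,E$ are nonnegative and vanish at complementary pairs, and $G>0$ elsewhere by (9). Their gradients are Lipschitz continuous on bounded sets. For $G$ this follows from Lemma 4.1(b), since $r$ and $m_-$ are Lipschitz continuous. The weights are smooth positive functions of $t$. The two inequalities now follow from (9) and Lemma 2.2. □

**Theorem 4.2.** *Let $F$ be strongly monotone and Lipschitz continuous, and let $z^*$ solve (1). Then there is $\kappa>0$ such that*
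$$\|z-z^*\|\le\kappa\,\Psi_*(z)^{1/3}\qquad\forall z\in\mathcal H.$$

**Proof.** Let $\mu$ be the modulus and $R=\max\{1,2\|F(0)\|/\mu\}$. For $\|z\|\le R$, combine (6) and (10). For $\|z\|\ge R$, we have $\langle z,F(z)\rangle\ge\mu\|z\|^2/2$ and $h\le1+\|z\|+\|F(z)\|\le C\|z\|$ for some constant $C$. Thus
$$\Psi_*(z)\ge\frac Nh\ge\frac{\mu^2}{8C}\|z\|^3,$$
while $\|z-z^*\|\le(1+\|z^*\|)\|z\|$. □

## 5. WEAK COMPACTNESS OF LEVEL SETS

We follow the quadratic quantities that are lost in a weak limit, as is customary in compensated compactness [10]. Monotonicity fixes the sign of one of them.

**Lemma 5.1.** *If $z^k\rightharpoonup z$, $w^k\rightharpoonup w$, and $\liminf_k\langle z^k-z,w^k-w\rangle\ge0$, then*
$$\Phi_*(z,w)\le\liminf_k\Phi_*(z^k,w^k).$$

**Proof.** Pass to a subsequence that realizes the lower limit and along which
$$\|z^k-z\|^2\to p,\qquad\|w^k-w\|^2\to q,\qquad\langle z^k-z,w^k-w\rangle\to c.$$
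Then $0\le c\le\sqrt{pq}$. For a function $K$, write $\Delta K=\lim_kK(z^k,w^k)-K(z,w)$. We have
$$\Delta z_0=\Delta w_0=0,\qquad\Delta\|\bar z\|^2=p,\qquad\Delta\|\bar w\|^2=q,\qquad\Delta\langle\bar z,\bar w\rangle=c.$$
All terms of (8) are continuous functions of these five quantities, so their limits exist. Since $\Delta h=\Delta\theta=0$, it suffices to prove
$$\Delta N+\theta\,\Delta G+\theta^2\Delta E\ge0.\tag{11}$$
Each summand of $N$ and of $E$ has a nonnegative increment. For $\|z_-\|^2$ and $\|w_-\|^2$ this follows from convexity, and for the others from $p,q,c\ge0$.

Since $\Phi_*$ is symmetric, assume $w_0\le z_0$, that is, $d_0\ge0$. We have $\langle m,d^2\rangle=m_0\|d\|^2+2d_0\langle\bar m,\bar d\rangle$ and
$$\Delta\|\bar m\|^2=\frac{p+2c+q}4\ge0,\qquad\Delta\|\bar d\|^2=\frac{p-2c+q}4\ge0,\qquad\Delta\langle\bar m,\bar d\rangle=\frac{p-q}4.$$
Lemma 2.1(d) and $|m_0|\ge m_0$ therefore give
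$$\Delta G\ge m_0\frac{p+2c+q}4+(2d_0-m_0)\frac{p-2c+q}4-d_0\frac{p-q}2=w_0c+d_0q\ge w_0c.$$
This proves (11) if $w_0\ge0$.

If $w_0<0$, then $\Delta N\ge q/4$ by Lemma 2.1(e), and $\Delta E\ge w_0^2p$. The left side of (11) is then at least
$$\frac q4-\theta|w_0|\sqrt{pq}+\theta^2w_0^2p=\Big(\frac{\sqrt q}2-\theta|w_0|\sqrt p\Big)^2\ge0.\qquad\square$$

Problem (1) is *strictly feasible* if $\hat z$ and $F(\hat z)$ lie in $\operatorname{int}\Omega$ for some $\hat z$.

**Theorem 5.1.** *Let $F$ be monotone and weakly sequentially continuous. Then $\Psi_*$ is weakly sequentially lower semicontinuous. If, in addition, (1) is strictly feasible, or $F$ is strongly monotone and Lipschitz continuous, then every level set of $\Psi_*$ is weakly compact.*

**Proof.** The first assertion is Lemma 5.1 with $w^k=F(z^k)$ and $w=F(z)$. By the Eberlein–Šmulian theorem, it remains to show that the level sets are bounded. In the strongly monotone Lipschitz case this follows from Theorem 4.2.

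In the strictly feasible case, choose $\rho>0$ with $\hat z\succeq\rho e$ and $\hat w:=F(\hat z)\succeq\rho e$. For $w=F(z)$, monotonicity gives
$$\langle z,\hat w\rangle+\langle\hat z,w\rangle\le\langle z,w\rangle+\langle\hat z,\hat w\rangle.$$
Here $\langle z,\hat w\rangle\ge\rho\|z_+\|/\sqrt2-\|\hat w\|\|z_-\|$, and the second term is estimated in the same way. Hence $1+\|z\|+\|w\|\le C(1+\sqrt N)$, with $C$ independent of $z$. It follows that
$$\Psi_*(z)\ge\frac Nh\ge\frac{N}{C(1+\sqrt N)}.$$
So $N$, and with it $\|z\|$, is bounded on each level set. □

Theorems 3.1, 4.1, 4.2, and 5.1 together show that $1/3$ is the optimal exponent. They also measure how much the FB merit function can increase in a weak limit.

**Corollary 5.1.** *Let $F$ be monotone and weakly sequentially continuous. If $z^k\rightharpoonup z$ and $\|z^k\|+\|F(z^k)\|\le R$, then*
$$\Psi_{\rm FB}(z)\le C_R\liminf_k\Psi_{\rm FB}(z^k)^{2/3},$$
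*where $C_R$ depends only on $R$. The exponent $2/3$ cannot be increased, even for the single mapping $F_0$ and $R=4$.*

**Proof.** Combine (2), (10), and Theorem 5.1. For sharpness, Lemma 3.1 gives $\Psi_{\rm FB}(z^k)=O(s^3)$, whereas $\Psi_{\rm FB}(z(s))$ has order $s^2$. □

The weak continuity assumption cannot simply be removed, whichever continuous merit function is used.

**Proposition 5.1.** *For every continuous merit function $\Phi$ there is a strongly monotone Lipschitz mapping $F$ for which $\Psi$ has a level set that is not weakly sequentially closed.*

**Proof.** Let $\{f^k\}$ be as in Section 3. Since $\Phi(e,0)=0<\Phi(e,e)$, there is $s>0$ such that $\Phi(e+sf^k,sf^k)\le\frac12\Phi(e,e)$ for all $k$. Define the Lipschitz mapping
$$F(z)=z-e+\big(s^{-2}(z_0-1)+1-s^{-1}\|\bar z\|\big)e.$$
For $a=z-y$ we have
$$\langle a,F(z)-F(y)\rangle\ge\|a\|^2+s^{-2}a_0^2-s^{-1}|a_0|\|\bar a\|\ge\tfrac12\|a\|^2.$$
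Finally, $F(e+sf^k)=sf^k$, $F(e)=e$, and $e+sf^k\rightharpoonup e$. □

## 6. STATIONARY POINTS

As in [4, 5], we exclude spurious stationary points by controlling the inner product of the two partial gradients. Put
$$n=\langle z_-+w_-,e\rangle,\qquad\nu^2=\|z_-\|^2+\|w_-\|^2,\qquad\omega=\langle z,w\rangle_+,$$
so that $2N=\nu^2+\omega^2$. The spectral values of $z_-$ and $w_-$ are at most $2n$. We first estimate the gradients $A,B$ of Lemma 4.1.

**Lemma 6.1.** *For all $z,w\in\mathcal H$:*

(a) $\langle A+B,e\rangle\le\omega$.

(b) $\langle z_-,B\rangle+\langle w_-,A\rangle\le2nN$.

(c) $\langle A,B\rangle\ge-18nG$.

(d) *If $w_0<0$, then $\langle A,e\rangle\le2N$ and $\|B\|\le3n\|z\|+6N$. If $z_0<0$, then $\langle B,e\rangle\le2N$ and $\|A\|\le3n\|w\|+6N$.*

**Proof.** (a) By (5), $A+B=z\circ w-2m_-^2$.

(b) Since $z_-\circ z=-z_-^2$, we have
$$-\langle z_-,B\rangle=\tfrac12\langle z_-,(r+z_-)^2\rangle-\tfrac12\langle z_-^3,e\rangle+\langle z_-,m_-^2\rangle\ge-\tfrac12\langle z_-^3,e\rangle\ge-n\|z_-\|^2.$$
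Add the symmetric inequality.

(c) Let $\tilde A=A+m_-^2=r\circ v+\frac12r^2$ and $\tilde B=B+m_-^2=r\circ u+\frac12r^2$. Since $\tilde A+\tilde B=m^2-d^2$,
$$\langle A,B\rangle=\langle\tilde A,\tilde B\rangle+\langle m_-^2,d^2\rangle\ge\langle\tilde A,\tilde B\rangle.$$
Use coordinates in a frame of $r$ with $r_1\ge r_2$. Then $u_i,v_i\ge0$ and $u_i+v_i=2\delta_i$. The equations $\langle u\circ v,e_i\rangle=0$ give $u_1v_1=u_2v_2=-\langle u',v'\rangle$. By Lemma 2.1(b),
$$T:=8\langle\tilde A,\tilde B\rangle=2u_2v_2(r_1-r_2)^2+\sum_{i=1}^2(4r_i^3\delta_i+r_i^4).$$
The function $\langle|\cdot|,e\rangle$ is a norm by Lemma 2.1(d), so
$$r_1+r_2=\langle z+w-|z-w|,e\rangle\ge\langle z+w-|z|-|w|,e\rangle=-2n.\tag{12}$$
By (9), it suffices to show $T\ge-8n\sum_ir_i^2(|r_i|+\delta_i)$. There are three cases.

If $r_2\ge0$, then $T\ge0$.

If $r_1\le0$, then (12) gives $|r_i|\le2n$, and so $T\ge-8n\sum_ir_i^2\delta_i$.

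If $r_1>0>r_2=-\rho$, then $z_2=u_2-\rho$ and $w_2=v_2-\rho$, and
$$T\ge2u_2v_2\rho^2-2\rho^3(u_2+v_2)+\rho^4+r_1^4=2\rho^2z_2w_2+r_1^4-\rho^4.$$
Both $z_2$ and $w_2$ lie in $[-2n,2\delta_2]$, so $z_2w_2\ge-4n\delta_2$. By convexity and (12), $r_1^4-\rho^4\ge4\rho^3(r_1-\rho)\ge-8n\rho^3$. Hence $T\ge-8n\rho^2(\delta_2+\rho)$.

(d) Let $w_0<0$. By Lemma 2.1(e), $\|w\|\le\sqrt2\|w_-\|$. Thus
$$\langle A,e\rangle\le\langle r,w\rangle-\tfrac12\|r\|^2\le\tfrac12\|w\|^2\le2N.$$
Since $\phi_{\rm NR}(z,0)=-z_-$, we have $\|r\|\le\|z_-\|+\sqrt2\|w_-\|$. This gives $\|r\|\le2n$ and $\|r\|^2\le3\nu^2$. Convexity gives $\|m_-\|^2\le\nu^2/2$. Therefore
$$\|B\|\le\sqrt2\big(\|r\|\|z\|+\tfrac12\|r\|^2+\|m_-\|^2\big)\le\sqrt2\,(2n\|z\|+2\nu^2)\le3n\|z\|+6N.$$
The case $z_0<0$ is symmetric. □

**Theorem 6.1.** *For all $z,w\in\mathcal H$,*
$$\langle\nabla_z\Phi_*,\nabla_w\Phi_*\rangle\ge\frac{\Phi_*^2}{5(1+h)^2}.\tag{13}$$
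*Consequently, if $F$ is differentiable and monotone, then every stationary point of $\Psi_*$ solves (1).*

**Proof.** *Step 1: the weights.* The derivative of $h$ with respect to $t$ is $\dot h=1-\exp(-h)$, which lies between $h/(1+h)$ and $\min\{1,h\}$. Also $t<h$. Hence $\sigma:=\dot h/h$ satisfies
$$\frac1{1+h}\le\sigma\le1,\qquad\sigma t\le1.$$
Set
$$S=N+\theta G+\theta^2E,\qquad\eta=\sigma S+\frac{\dot h}{1+h}(\theta G+2\theta^2E).$$
Then
$$36\,\theta S\le\sigma S\le\eta\le\sigma(N+2\theta G+3\theta^2E).\tag{14}$$

*Step 2: the gradients.* Define vectors $\pi_z,\pi_w$ and nonnegative numbers $b_z,b_w$ by
$$\pi_z=2\theta^2(w_0)_-^2z,\quad\pi_w=2\theta^2(z_0)_-^2w,\quad b_z=2\theta^2(z_0)_-\|w\|^2,\quad b_w=2\theta^2(w_0)_-\|z\|^2.$$
Let $P_z=(\eta+b_z)e-\pi_z$ and $P_w=(\eta+b_w)e-\pi_w$. Differentiating (8) gives
$$h\nabla_z\Phi_*=\omega w+X,\qquad h\nabla_w\Phi_*=\omega z+Y,$$
where $X=\theta A-z_--P_z$ and $Y=\theta B-w_--P_w$. The functions $G$ and $E$ are positively homogeneous of degrees 3 and 4. Euler's identity therefore gives
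$$\langle z,X\rangle+\langle w,Y\rangle=\nu^2+3\theta G+4\theta^2E-\eta t.$$
Since $\omega^2\langle z,w\rangle=\omega^3$, we obtain
$$h^2\langle\nabla_z\Phi_*,\nabla_w\Phi_*\rangle=\omega(2N+3\theta G+4\theta^2E-\eta t)+\langle X,Y\rangle.\tag{15}$$

*Step 3: the term $\langle X,Y\rangle$.* We split this product into three parts. Since $(z_0)_-\le\|z_-\|$ and $(w_0)_-\le\|w_-\|$, the arithmetic–geometric mean inequality and (14) give
$$\|\pi_z\|+\|\pi_w\|\le\theta(2N+\theta^2E)\le\eta/18.\tag{16}$$
By Lemma 2.1(c), $P_z\succeq(\eta/2+b_z)e$ and $P_w\succeq(\eta/2+b_w)e$. Self-duality yields
$$\langle z_-+P_z,\,w_-+P_w\rangle\ge\tfrac14\eta^2+\tfrac12\eta n+\tfrac12\eta(b_z+b_w).\tag{17}$$
Next, Lemma 6.1(b) and (c) give
$$\theta^2\langle A,B\rangle-\theta\big(\langle z_-,B\rangle+\langle w_-,A\rangle\big)\ge-\theta n(2N+18\theta G).\tag{18}$$
Finally, $b_w$ and $\pi_z$ vanish unless $w_0<0$, while $b_z$ and $\pi_w$ vanish unless $z_0<0$. Moreover, $\|\pi_z\|\|z\|+\|\pi_w\|\|w\|=2\theta^2E$. Lemma 6.1(a) and (d), followed by (14) and (16), give
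$$\begin{aligned}\theta\big(\langle P_z,B\rangle+\langle P_w,A\rangle\big)&\le\theta\eta\omega+2\theta N(b_z+b_w)+6n\theta^3E+6\theta N(\|\pi_z\|+\|\pi_w\|)\\&\le\theta\eta\omega+\tfrac1{18}\eta(b_z+b_w)+6n\theta^3E+\tfrac1{108}\eta^2.\end{aligned}\tag{19}$$
Add (17) and (18), and subtract (19). Because
$$\theta n(2N+18\theta G+6\theta^2E)\le18\,n\theta S\le\tfrac12\eta n,$$
the result is $\langle X,Y\rangle\ge\eta^2/5-\theta\eta\omega$.

*Step 4: conclusion.* Since $\sigma(t+\theta)\le37/36$, (14) implies
$$\eta(t+\theta)\le\tfrac{37}{36}(N+2\theta G+3\theta^2E)\le2N+3\theta G+4\theta^2E.$$
So the right side of (15) is at least $\eta^2/5$. As $\eta\ge S/(1+h)$ and $S=h\Phi_*$, this proves (13).

If $F$ is differentiable and monotone, then $\langle a,F'(z)a\rangle\ge0$ for all $a$. At $w=F(z)$ we get
$$\langle\nabla\Psi_*(z),\nabla_w\Phi_*\rangle=\langle\nabla_z\Phi_*+F'(z)^*\nabla_w\Phi_*,\nabla_w\Phi_*\rangle\ge\frac{\Psi_*(z)^2}{5(1+h)^2}.$$
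Thus $\nabla\Psi_*(z)=0$ forces $\Psi_*(z)=0$. □

## 7. CONCLUDING REMARKS

Consider merit functions satisfying Condition Q, and require a property of the level sets for all strongly monotone affine problems. The best local exponent in (3) is then as follows.

| Level sets | Best exponent | Attained by |
|---|---|---|
| bounded | $1/2$ | $\Phi_{\rm FB}$ [7] |
| weakly compact | $1/3$ | $\Phi_*$ |
| weakly compact and convex | $1/4$ | $N$ [6] |

The first exponent cannot be exceeded because of Condition Q and (7). The other two cannot be exceeded by Theorem 3.1 and Proposition 3.1. The last is attained because of the standard estimate
$$\mu\|z-z^*\|^2\le\langle z,F(z)\rangle_++\|F(z^*)\|\|z_-\|+\|z^*\|\|F(z)_-\|.$$

In finite dimensions the first two rows coincide, since closed bounded sets are compact. The exponent $1/3$ therefore marks a limit on carrying the finite-dimensional theory over to Hilbert space. Our limits on the error bound exponent concern a merit function fixed for the whole class of problems. They do not address functions tuned to a known modulus of strong monotonicity.

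## REFERENCES

1. S.-J. Bi, S.-H. Pan, and J.-S. Chen (2012). The same growth of FB and NR symmetric cone complementarity functions. *Optimization Letters* 6:153–162.
2. L.M. Bregman (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics* 7:200–217.
3. J.-S. Chen (2007). Conditions for error bounds and bounded level sets of some merit functions for the second-order cone complementarity problem. *Journal of Optimization Theory and Applications* 135:459–473.
4. J.-S. Chen and P. Tseng (2005). An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. *Mathematical Programming* 104:293–327.
5. Y. Chiang, S.-H. Pan, and J.-S. Chen (2011). A merit function method for infinite-dimensional SOCCPs. *Journal of Mathematical Analysis and Applications* 383:159–178.
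6. Z.-Q. Luo and P. Tseng (1997). A new class of merit functions for the nonlinear complementarity problem. In: *Complementarity and Variational Problems: State of the Art* (M.C. Ferris and J.-S. Pang, eds.). SIAM, Philadelphia, pp. 204–225.
7. X.-H. Miao and J.-S. Chen (2011). On the Lorentz cone complementarity problems in infinite-dimensional real Hilbert space. *Numerical Functional Analysis and Optimization* 32(5):507–523.
8. J.-S. Pang (1987). A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research* 12:474–484.
9. J.-H. Sun and J.-S. Chen (2010). Two classes of merit functions for infinite-dimensional second order complimentary problems. *Numerical Functional Analysis and Optimization* 31(4):387–413.
10. L. Tartar (1979). Compensated compactness and applications to partial differential equations. In: *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV*. Pitman, London, pp. 136–212.
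11. P. Tseng (1996). Growth behavior of a class of merit functions for the nonlinear complementarity problem. *Journal of Optimization Theory and Applications* 89:17–37.
12. P. Tseng (1998). Merit functions for semi-definite complementarity problems. *Mathematical Programming* 83:159–185.
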